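# Hardware-efficient ansatz with constant gradients throughout boxes of nearly optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum circuit can avoid a barren plateau at the start of training if its parameters lie in a suitable region. Park, Kang, and Huh proved that the hardware-efficient ansatz (HEA) with $N$ qubits and $p$ blocks keeps a constant gradient component at every point of a box of width $\Theta[1/(pN)]$ at the origin. In this paper, we determine how large such a box can be for local observables, up to logarithmic factors. At the origin, the optimal radius is $\Theta(1/p)$. Our main result is that the same ansatz has another center, independent of the input state and the observable, at which the radius is $\Omega[1/(\sqrt p\,\log^5p)]$. This holds on every connected graph of bounded degree for all $p\le 2^{N/4}$. On a finite-dimensional lattice, no center allows more than $O(\sqrt{\log p/p})$. For global Pauli observables with product inputs, we obtain the radius $\Omega[1/(\sqrt{pN}\,\log^5p)]$. Gradient guarantees at these scales were previously known on average over random parameters. Ours hold for every parameter vector in the box.

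---

Variational quantum algorithms solve a problem by tuning the angles of a quantum circuit with a classical optimizer [1]. They need gradients that are large enough to be measured. In deep circuits with random angles, gradients are typically exponentially small in the number of qubits, a phenomenon known as barren plateaus [2].

One remedy is to choose the initial angles with care [3]. For circuits with $p$ blocks, independent angles of width about $p^{-1/2}$ give inverse-polynomial mean squared gradients for local observables [4, 5], and Gaussian mixtures give a constant mean squared gradient norm [6]. Later studies treat general circuits, Clifford points, and shifted distributions [7–9]. All of these guarantees are averages over random parameters. They do not exclude flat points inside the region, and they do not cover the correlated displacements that an optimizer produces.

Building on Ref. [10], Park, Kang, and Huh [11] proved a guarantee of a stronger kind for the hardware-efficient ansatz (HEA). If a gradient component is $\Omega(1)$ at the origin, it remains $\Omega(1)$ for *all* angles in $[0,\gamma/(pN)]$, where $\gamma$ is a constant. The price is a much smaller region. This seems natural, because errors with arbitrary signs can add linearly while independent errors add in quadrature.

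In this paper, we show that the price can be almost entirely removed. We give two parameter conditions. The first is the optimal version of the condition in Ref. [11]. The second, which is our main result, moves the box to a point where the circuit repeatedly scrambles cells of $O(\log p)$ qubits. There, a gradient component stays constant on a whole box of radius $p^{-1/2}$, up to logarithmic factors. We also show that the exponent $1/2$ cannot be improved at any center.

*Hardware efficient ansatz.*— We place $N$ qubits on a connected graph with edge set $E$ and maximum degree $\Delta$. Unless stated otherwise, constants depend only on $\Delta$, and $\log$ has base two. As in Ref. [11], the circuit is $U(\boldsymbol\theta)=V(\boldsymbol\theta_{p,:})\cdots V(\boldsymbol\theta_{1,:})$, where

$$
V(\boldsymbol\theta_{i,:})=\prod_{\langle j,j'\rangle\in E}\mathrm{CZ}_{j,j'}\prod_{j=1}^Ne^{-iZ_j\theta_{i,j+N}/2}\prod_{j=1}^Ne^{-iX_j\theta_{i,j}/2}.\tag{1}
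$$

The cost function is $C(\boldsymbol\theta)=\langle\psi_0|U(\boldsymbol\theta)^\dagger OU(\boldsymbol\theta)|\psi_0\rangle$, and we write $\partial_{n,m}C=\partial C/\partial\theta_{n,m}$.

The observable is a real combination of non-identity Pauli strings of weight at most $S$, normalized by

$$
O=\sum_Pc_PP,\qquad\sum_{P:\,j\in\operatorname{supp}P}|c_P|\le1\quad\text{for every }j.\tag{2}
$$

This covers every Pauli string. After rescaling by a constant, it also covers every $k$-local lattice Hamiltonian with bounded terms, for which $S=k$. We set

$$
\kappa=\begin{cases}\sqrt S&\text{if }|\psi_0\rangle\text{ is a product state},\\ S&\text{otherwise}.\end{cases}
$$

Finally, $\mathcal B(\boldsymbol\theta^*,r)$ is the box of all $\boldsymbol\theta$ with $|\theta_{i,j}-\theta^*_{i,j}|\le r$ for every $i$ and $j$.

*Large gradients around the origin.*— Our first condition keeps the center of Ref. [11] and replaces $N$ by $\kappa$.

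**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds in any depth. If $|\partial_{n,m}C(0)|\ge g$ for some $0<g\le1$, then $|\partial_{n,m}C|\ge g/2$ throughout $\mathcal B(0,r)$ with*

$$
r=\frac{\gamma g}{\kappa p}.
$$

The proof is in Appendix A. It is a locality estimate in the spirit of Lieb and Robinson [12]. Since $\kappa\le N$, Theorem 1 contains the theorem of Ref. [11]. It gains a factor of order $N$ for local observables.

The radius has the optimal order. Take $p$ even and $O=Y_1X_2\cdots X_S$. Set all RX angles to zero and all RZ angles to $r$, so that the CZ layers cancel. For the input $|+\rangle^{\otimes N}$, we have $\partial_{n,N+1}C=\cos^S(pr)$, which is below $1/2$ at $r=3/(2p\sqrt S)$. For a GHZ state on the first $S$ qubits, we have $\partial_{n,N+1}C=\cos(Spr)$, which vanishes at $r=\pi/(2pS)$. Both derivatives equal one at the origin.

*Scrambling initialization for a larger box.*— These examples work because the same rotation is repeated $p$ times. Our second condition prevents such repetition by changing the center. The ansatz itself is unchanged.

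**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Let $2\le p\le2^{N/4}$, and let $\mathcal M\subseteq\{1,\dots,p\}$ be any set of at most $\sqrt p$ blocks. Then there is a center $\boldsymbol\theta^*$ with entries in $(\pi/2)\mathbb Z$, depending only on the graph, $p$, and $\mathcal M$, such that the following holds for every input state and every observable of the form (2).*

*If $n\in\mathcal M$ and $|\partial_{n,m}C(0)|\ge g$ for some $0<g\le1$, then $|\partial_{n,m}C|\ge g/2$ throughout $\mathcal B(\boldsymbol\theta^*,r)$ with*

$$
r=\frac{\gamma g}{\kappa\sqrt p\,\log^5p}.
$$

Taking $\mathcal M=\{n\}$ covers any component that satisfies the hypothesis of Ref. [11]. The radii compare as follows, up to constants.

| Observable and input | Ref. [11] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Local, any input | $1/(pN)$ | $1/p$ | $1/(\sqrt p\log^5p)$ |
| Global string, product input | $1/(pN)$ | $1/(p\sqrt N)$ | $1/(\sqrt{pN}\log^5p)$ |
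| Global string, any input | $1/(pN)$ | $1/(pN)$ | $1/(N\sqrt p\log^5p)$ |

The proof occupies Appendices A–C. We divide the graph into cells of $\Theta(\log p)$ qubits. At $\boldsymbol\theta^*$, each cell passes through a sequence of random Clifford frames and returns to the identity at the blocks in $\mathcal M$ and at the end. Starting from a nontrivial circuit that multiplies to the identity is an idea of Grant et al. [3].

In the interaction picture, a change of angles then acts through random Pauli strings. Sums of $\ell$ such strings have norm of order $\sqrt\ell$, up to logarithms, for all choices of signs at once. Uniform bounds of this kind are known from compressed sensing [13, 14]. To pass from this first-order bound to the full evolution, we use the sewing argument of Young integration [15] in a norm that measures locality. This step produces no dependence on $N$.

Theorem 2 differs from earlier results in three ways. First, it holds at every point of the box, and hence for every distribution supported there, at widths comparable to those of Refs. [4–9]. Second, one center serves all inputs and observables. For comparison, Ref. [8] obtains a constant mean squared component at width $(pN)^{-(1+\epsilon)/2}/\|O\|$, for any $\epsilon>0$, by adding Clifford gates adapted to the observable. Finally, the displacement may depend on the center. Random Pauli frames suppress coherent errors that are fixed in advance [16], but here they would only flip signs, which maps the box to itself. General Lipschitz bounds for arbitrary angle errors grow linearly with the number of gates [17].

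*Limits on the size of the box.*— No choice of center gives a better power of $p$.

**Theorem 3.** *Let $v\le N$ be the largest number of sites within distance $p$ of one site. For every center $\boldsymbol\theta^*$, input state, observable (2), component $(n,m)$, and $0<r\le1$, the box $\mathcal B(\boldsymbol\theta^*,r)$ contains a point at which*

$$
|\partial_{n,m}C|\le\sqrt{2S}\,v^{3/2}e^{-pr^2/8}.
$$

The proof, in Appendix D, adapts the entropy argument for noisy circuits [18, 19]. On a $D$-dimensional lattice, $v=O(p^D)$. For local observables and $p\le2^{N/4}$, the best radius over all centers therefore satisfies

$$
\Omega\!\left(\frac1{\sqrt p\,\log^5p}\right)\le r_{\rm opt}\le O\!\left(\sqrt{\frac{\log p}{p}}\right),
$$

with constants that depend on the lattice, $S$, and $g$.

The limit on $|\mathcal M|$ is also necessary up to logarithms. Let $O$ be a Pauli string, and suppose that $q$ components have magnitude at least $g/2$ throughout a box of radius $r$. Each has a fixed sign there. Moving these $q$ angles across the box according to those signs changes $C$ by at least $qgr$, so $q\le2/(gr)$.

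*Conclusion and outlook.*— We enlarged the region in which the HEA is guaranteed a constant gradient component. For local observables, its radius grows from $1/(pN)$ to $1/p$ at the origin, and to nearly $1/\sqrt p$ at a scrambling center. Both exponents are optimal.

Theorem 2 is an asymptotic result. Its constants and its power of $\log p$ are large, so Theorem 1 is the better bound at small depths. We have not shown that the dependence on $S$ in Theorem 2 is optimal, and we have not determined the best radius for $p>2^{N/4}$. Our results also do not imply that training converges. Closing the logarithmic gap, ideally with a simple periodic center, is a natural next step.

## Appendix A: Stability of gradients under a bound on the integrated Hamiltonian

This appendix bounds the change of a gradient component in terms of time integrals of the interaction-picture Hamiltonian. Theorem 1 follows at the end, and the same bound is used for Theorem 2.

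### 1. A seminorm that measures locality

Fix a partition of the qubits into *cells*. For a cell $b$, let $\mathbb E_{u\in b}$ be the uniform average over all Pauli strings $u$ on $b$, including the identity. With $\|\cdot\|$ the operator norm, define

$$
\nu_b(A)=\mathbb E_{u\in b}\|[u,A]\|,\qquad\nu(A)=\sum_b\nu_b(A).
$$

The following facts come from the standard twirling argument [20].

**Lemma A.1.**

(a) *If $A$ is supported on $k$ cells, then $\nu(A)\le2k\|A\|$.*

(b) *If $B$ is supported on a set $\mathcal X$ of cells, then $\|[B,A]\|\le2\|B\|\sum_{b\in\mathcal X}\nu_b(A)$.*

(c) *If $\operatorname{Tr}A=0$, then $\|A\|\le\nu(A)$.*

(d) *Let $W$ be a unitary with $\nu(W^\dagger uW)\le\beta$ for every Pauli string $u$ on a single cell. Then $\nu(W^\dagger AW)\le2\beta k\|A\|$ for every $A$ supported on $k$ cells.*

*Proof.* Part (a) is immediate. The maps $\mathcal T_b(A)=\mathbb E_{u\in b}\,uAu$ are commuting contractions with $\|A-\mathcal T_b(A)\|\le\nu_b(A)$. Hence $\mathcal T_{\mathcal X}=\prod_{b\in\mathcal X}\mathcal T_b$ satisfies

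$$
\|A-\mathcal T_{\mathcal X}(A)\|\le\sum_{b\in\mathcal X}\nu_b(A).
$$

Since $\mathcal T_{\mathcal X}(A)$ commutes with $B$, we obtain (b). Taking all cells gives (c).

For (d), let $\mathcal X$ be the cells that support $A$. By (b),

$$
\|[u,W^\dagger AW]\|=\|[A,WuW^\dagger]\|\le2\|A\|\sum_{c\in\mathcal X}\mathbb E_{u'\in c}\|[u,W^\dagger u'W]\|.
$$

Now average over $u\in b$ and sum over $b$. ∎

### 2. A speed limit from time integrals

Let $H(t)=\sum_jH_j(t)$ be a piecewise constant Hamiltonian on $[0,L]$, with $L\ge1$. Each $H_j(t)$ is supported on a fixed set $\mathcal C_j$ of at most $z$ cells. Assume that, for every cell $b$ and all $s<t$,

$$
\sum_{j:\,b\in\mathcal C_j}\Big\|\int_s^tH_j(t')\,dt'\Big\|\le\omega(t-s).\tag{A.1}
$$

We allow two forms of $\omega$, each with $a>0$ and an associated number $\lambda$:

- (i) $\omega(\ell)=a\ell$, with $\lambda=2$.
- (ii) $\omega(\ell)=a\min\{\ell,\sqrt\ell\}$, with $\lambda=2+\log L$.

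In both cases,

$$
\sum_{q\ge1}2^q\,\omega(2^{-q}\ell)^2\le\lambda\,\omega(\ell)^2\qquad(0<\ell\le L).\tag{A.2}
$$

In case (i), and in case (ii) with $\ell\le1$, the sum equals $\omega(\ell)^2$. Otherwise it equals $a^2\sum_q\min\{2^{-q}\ell^2,\ell\}\le a^2\ell(\log\ell+2)$.

The next lemma applies the sewing argument [15] at the critical exponent, where a logarithmic loss is expected [21]. The way the estimate closes on itself is modeled on the theory of unbounded rough drivers [22].

**Lemma A.2.** *Suppose that $\eta:=32z^2\lambda\,\omega(L)\le2$. Let $W$ be the propagator of $H$ over any subinterval of $[0,L]$, or its inverse. Then, for every $A$ supported on $k$ cells,*

$$
\nu(W^\dagger AW-A)\le\eta k^2\|A\|.
$$

*Proof.* Condition (A.1) is preserved if we set $H$ to zero outside a subinterval or replace $H(t)$ by $-H(L-t)$. It therefore suffices to treat the propagator $W(t)$ from time $0$.

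Put $\alpha_t(A)=W(t)^\dagger AW(t)$, so that $\frac{d}{dt}\alpha_t(A)=\alpha_t(i[H(t),A])$. Let $\beta>0$ be the maximum of $\nu(\alpha_t(u))$ over all $t$ and all single-cell Pauli strings $u$. Let $\xi$ be the smallest number such that

$$
\nu\big(\alpha_t(A)-\alpha_s(A)\big)\le\xi\beta k^2\omega(t-s)\|A\|\tag{A.3}
$$

for all $s<t$, all $k\ge1$, and all $A$ supported on at most $k$ cells. It is finite because the system is finite, $\alpha_t$ is Lipschitz in $t$, and $\omega(\ell)\ge\ell\,\omega(L)/L$.

Fix such an $A$ with $\|A\|=1$, write $\ell=t-s$, and define

$$
D_{s,t}=i\Big[\int_s^tH(t')\,dt',\,A\Big],\qquad\Xi_{s,t}=\alpha_s(D_{s,t}).
$$

By (A.1), $D_{s,t}$ is a sum of operators whose norms add up to at most $2k\omega(\ell)$. Each is supported on at most $k+z-1\le zk$ cells. Lemma A.1(d) gives

$$
\nu(\Xi_{s,t})\le4\beta zk^2\omega(\ell).
$$

If $s'$ is the midpoint of $[s,t]$, then $\Xi_{s,s'}+\Xi_{s',t}-\Xi_{s,t}=(\alpha_{s'}-\alpha_s)(D_{s',t})$. Applying (A.3) to each summand of $D_{s',t}$ yields

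$$
\nu(\Xi_{s,s'}+\Xi_{s',t}-\Xi_{s,t})\le2\xi\beta z^2k^3\omega(\ell/2)^2.
$$

The sums of $\Xi$ over the dyadic partitions of $[s,t]$ converge to $\alpha_t(A)-\alpha_s(A)$. The $q$th refinement bisects $2^{q-1}$ intervals. Summing the errors with (A.2), we find

$$
\nu\big(\alpha_t(A)-\alpha_s(A)\big)\le4\beta zk^2\omega(\ell)+\xi\beta z^2k^3\lambda\,\omega(\ell)^2.
$$

By Lemma A.1(d), the left side is also at most $4\beta k$. With $x=k\omega(\ell)$, the two bounds give

$$
\frac{\nu(\alpha_t(A)-\alpha_s(A))}{\beta k^2\omega(\ell)}\le\min\Big\{\frac4x,\;4z+\xi z^2\lambda x\Big\}\le4z+2z\sqrt{\lambda\xi}.
$$

Taking the supremum, we get $\xi\le4z+2z\sqrt{\lambda\xi}\le4z+\xi/2+2z^2\lambda$. Since $\lambda\ge2$, it follows that $\xi\le8z^2\lambda$.

Finally, apply (A.3) to a single-cell Pauli string with $s=0$. Together with Lemma A.1(a), this gives $\beta\le2+\xi\beta\omega(L)\le2+\beta/2$. Thus $\beta\le4$, and (A.3) proves the lemma. ∎

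### 3. From the speed limit to gradients

Let $\mathcal N(j)$ be the set of neighbors of $j$, and let $\mathcal N[j]=\mathcal N(j)\cup\{j\}$. Conjugation by the CZ layer fixes $Z_j$ and maps $X_j$ to $\Lambda_j=X_j\prod_{j'\in\mathcal N(j)}Z_{j'}$. This is the circuit identity used in Ref. [11].

Write $\boldsymbol\theta=\boldsymbol\theta^*+\boldsymbol\delta$, and number the rotation layers $l=1,\dots,2p$. Let $\sigma_{l,j}\in\{X_j,Z_j\}$ and $\delta_{l,j}$ be the generator and the displacement at site $j$ of layer $l$. Let $F_l$ be the circuit at $\boldsymbol\theta^*$ up to and including that layer, and put

$$
P_{l,j}=F_l^\dagger\sigma_{l,j}F_l.
$$

For fixed $l$, these operators commute. Hence $U(\boldsymbol\theta)=U(\boldsymbol\theta^*)W$, where $W$ is generated by applying

$$
H=\sum_jH_j,\qquad H_j=\tfrac12\delta_{l,j}P_{l,j},\tag{A.4}
$$

for one unit of time for each $l$ in turn. We may insert pauses, during which $H=0$, without changing $W$.

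**Lemma A.3.** *Assume that $U(\boldsymbol\theta^*)=U(0)$ up to a phase, and that the operator $G=P_{l,j}$ belonging to the parameter $(n,m)$ is the same at $\boldsymbol\theta^*$ as at the origin. Assume also that each cell has at most $M'$ qubits, and that (A.4), possibly with pauses, satisfies (A.1) with $\eta\le2$. Then*

$$
|\partial_{n,m}C(\boldsymbol\theta)-\partial_{n,m}C(0)|=O\big((M'+\kappa)\eta\big).
$$

*Proof.* The string $G$ is $X_j$, $Z_j$, or $\Lambda_j$, so its weight is at most $\Delta+1$. The unitary $U(0)$ is the identity or one CZ layer. Thus $\tilde O=U(0)^\dagger OU(0)=\sum_Q\tilde c_QQ$ has terms of weight at most $(\Delta+1)S$. The values $|\tilde c_Q|$ of the terms touching any one qubit add up to at most $\Delta+1$.

Let $W_A$ be the propagator after layer $l$. Put $G'=W_AGW_A^\dagger$ and $|\psi'\rangle=W|\psi_0\rangle$. Then

$$
\partial_{n,m}C(\boldsymbol\theta)=\tfrac i2\langle\psi'|[G',\tilde O]|\psi'\rangle,\qquad\partial_{n,m}C(0)=\tfrac i2\langle\psi_0|[G,\tilde O]|\psi_0\rangle.
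$$

We first replace $G'$ by $G$. By Lemmas A.1(b) and A.2, the error is at most

$$
\tfrac12\|[G'-G,\tilde O]\|\le(\Delta+1)M'\,\nu(G'-G)\le(\Delta+1)^3M'\eta.
$$

We next replace $|\psi'\rangle$ by $|\psi_0\rangle$. The operator $\frac i2[G,\tilde O]$ is a combination of Pauli strings of weight $w\le2(\Delta+1)S$, whose coefficients have absolute sum at most $(\Delta+1)^2$. It suffices to show that the expectation of each such string $Q$ changes by $O(\kappa\eta)$.

By Lemmas A.1(c) and A.2, every single-qubit operator $A$ obeys $\|W^\dagger AW-A\|\le\eta\|A\|$. Replacing the factors of $Q$ one at a time gives $\|W^\dagger QW-Q\|\le w\eta$. This settles the case $\kappa=S$.

For a product input, let $\Pi_j$ project qubit $j$ onto its input state. Then

$$
\|(1-\Pi_j)|\psi'\rangle\|=\|(\Pi_j-W^\dagger\Pi_jW)|\psi_0\rangle\|\le\eta.
$$

Since $1-\prod_j\Pi_j\le\sum_j(1-\Pi_j)$, the reduced state of $|\psi'\rangle$ on $\operatorname{supp}Q$ has overlap at least $1-w\eta^2$ with the pure input state on those qubits. The two states therefore differ by at most $2\sqrt w\,\eta$ in trace norm. This settles the case $\kappa=\sqrt S$. ∎

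*Proof of Theorem 1.* Take $\boldsymbol\theta^*=0$ and let each qubit be a cell. Since $P_{l,j}\in\{X_j,Z_j,\Lambda_j\}$, we may take $\mathcal C_j=\mathcal N[j]$ and $z=\Delta+1$. On $\mathcal B(0,r)$, condition (A.1) holds in form (i) with $a=(\Delta+1)r/2$ and $L=2p$. Hence $\eta=64(\Delta+1)^3pr$. For $r=\gamma g/(\kappa p)$ and small enough $\gamma$, we have $\eta\le2$, and Lemma A.3 bounds the change of the gradient by $O(\kappa pr)\le g/2$. ∎

## Appendix B: Clifford operations on cells within the hardware-efficient ansatz

The CZ gates in Eq. (1) cannot be switched off individually. In this appendix, we show that the HEA can still apply a large group of Clifford operations to all cells in parallel.

### 1. Cells

**Lemma B.1.** *If $N\ge M$, the graph has a partition into connected cells with sizes between $M$ and $M'=(\Delta+1)M$.*

*Proof.* Root a spanning tree. While at least $M$ vertices remain, choose a vertex whose subtree has at least $M$ vertices but whose children have subtrees with fewer than $M$. Remove this subtree as a cell. Its size is at most $1+\Delta(M-1)\le\Delta M$. Any final remainder is connected, has fewer than $M$ vertices, and is adjacent to the last cell. Merge it with that cell. ∎

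### 2. The parity-preserving Clifford group

For a Hermitian Pauli string $P$ with either sign, let $R_P=e^{-i\pi P/4}$. Conjugation by $R_P$ fixes a string $Q$ that commutes with $P$, and otherwise maps it to $-iPQ$.

Call a string *odd* or *even* according to its weight. Checking one site at a time shows that $\operatorname{wt}(PQ)+\operatorname{wt}(P)+\operatorname{wt}(Q)$ is odd exactly when $P$ and $Q$ anticommute. Hence $R_P$ preserves the parity of every string if $P$ is odd.

Let $\Gamma_b$ be the finite group of Clifford unitaries on the cell $b$, modulo phases, that preserve the parity of every string. An *elementary rotation centered at $j$* is an $R_P$ whose support is either the site $j$ or three distinct sites $j',j,j''$ that form a path in $b$. Part (a) below is a geometrically local version of the classical generation of orthogonal groups by transvections [23].

**Lemma B.2.** *Let $b$ be a connected cell with $s\ge3$ qubits.*

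(a) *Every element of $\Gamma_b$ is a product of $O(s^2)$ elementary rotations.*

(b) *Ignoring signs, the orbit under $\Gamma_b$ of every non-identity string has at least $4^{s-1}$ elements.*

*Proof.* We first write $R_P$, for any odd $P$, as a product of $O(s)$ elementary rotations. In a spanning tree of $b$, take a leaf $j'$, its neighbor $j$, and another neighbor $j''$ of $j$. Suppose that $P$ acts on $j'$.

- If $P$ also acts on $j$ or $j''$, choose $Q$ with support $\{j',j,j''\}$ that agrees with $P$ on $j'$ and anticommutes with $P$. Then $R_Q$ removes $j'$ from the support.
- Otherwise, first apply any $R_Q$ with this support for which $Q$ anticommutes with $P$. This leads to the previous case.

Delete $j'$ from the tree and repeat until two sites remain. The string is still odd, so it has weight one. Thus $R_P$ is a single-qubit rotation conjugated by at most $2s$ elementary rotations.

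For (a), it remains to write each $h\in\Gamma_b$ as a product of $O(s)$ rotations about odd strings. Swaps need only $O(1)$ such rotations, because for any three qubits

$$
R_{X_1X_2Z_3}R_{Y_1Y_2Z_3}R_{Z_1Z_2Z_3}=e^{-i\pi(2\,\mathrm{SWAP}_{12}-1)Z_3/4}=-i\,\mathrm{SWAP}_{12}\,Z_3\,e^{i\pi Z_3/4}.
$$

Number the qubits $1,\dots,s$ and ignore signs. Suppose that $h$ fixes all strings on the qubits before $j$. Then $x=hX_jh^\dagger$ and $y=hZ_jh^\dagger$ are odd strings on the qubits $j,\dots,s$. We multiply $h$ on the left by the following operations, updating $x$ and $y$ each time.

1. Apply a swap, if needed, so that $x$ acts on $j$.
2. Choose a Pauli operator $\sigma$ on $j$ that anticommutes with $x$. The string $i\sigma x$ is odd, and its rotation maps $x$ to $\sigma$. At most one single-qubit rotation then gives $x=X_j$.
3. Now $y$ equals $Y_j\otimes w$ or $Z_j\otimes w$ with $w$ even. The rotation about the odd string $X_j\otimes w$ fixes $X_j$ and maps $y$ to $Z_j$ or $Y_j$. Apply $R_{X_j}$ if needed to obtain $y=Z_j$.

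These operations fix the earlier qubits. After $s$ stages, what remains fixes every string up to sign. It is therefore a Pauli operator, which is a product of $O(s)$ single-qubit rotations.

For (b), the group contains all swaps and single-qubit Cliffords, so strings of equal weight lie in one orbit. A string of weight at least three loses two sites under the rotation about a weight-three string that agrees with it on two sites and anticommutes with it on the third. The non-identity orbits are therefore the odd strings and the non-identity even strings. Their sizes are $[4^s-(-2)^s]/2$ and $[4^s+(-2)^s]/2-1$, and both are at least $4^{s-1}$. ∎

### 3. Parallel implementation

Fix cells as in Lemma B.1, with $M\ge3$.

**Lemma B.3.** *There are an absolute constant $t_0$ and an even integer $T$, with $M\le T=O(M^2)$, such that the following holds. Let $\mathcal C_j$ be the set of cells within distance $t_0+1$ of site $j$. To every choice of $h_b\in\Gamma_b$, one can assign angles in $(\pi/2)\mathbb Z$ for $T$ consecutive blocks so that:*

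(a) *The blocks multiply to $\bigotimes_bh_b$ up to a phase. All angles are zero if every $h_b$ is the identity.*

(b) *If $F$ is the part of these blocks up to any given rotation layer and $\sigma\in\{X_j,Z_j\}$, then $F^\dagger\sigma F$ is a non-identity Pauli string supported on $\mathcal C_j$. It depends only on $(h_b)_{b\in\mathcal C_j}$.*

*Proof.* In two consecutive blocks, the CZ layers cancel by the circuit identity. What remains is a layer of rotations about $X_j$, followed by layers about $Z_j$, $\Lambda_j$, and $Z_j$. A constant number of such pairs can apply arbitrary single-qubit Cliffords. Conjugating $R_{\Lambda_j}$ by these gives $R_P$ for any $P$ whose support is exactly $\mathcal N[j]$.

Now let $P$ be supported on a path $j',j,j''$. Choose strings $P'$ and $P''$ with support $\mathcal N[j]$ that agree outside the path. On each path site, let them be the two Pauli operators different from $P$. They anticommute, and we choose their signs so that $P=-iP'P''$. Then

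$$
R_P=R_{P'}R_{P''}R_{P'}^\dagger.
$$

Thus any elementary rotation centered at $j$ fits in a *step* of $t_0$ blocks, where $t_0$ is an absolute even constant. In the paired form, it uses only rotations supported in $\mathcal N[j]$. Elementary rotations with disjoint sets $\mathcal N[j]$ can therefore share a step.

Color the sites greedily with $\Delta^2+1$ colors so that sites of equal color are at distance at least three. A *round* has one step for each color. For each element of $\Gamma_b$, fix a word of elementary rotations from Lemma B.2, using the empty word for the identity. In round $q$, each cell applies the $q$th rotation of its word, if there is one, during the step that matches the color of its center. A total of $O(M^2)$ rounds suffices, which proves (a).

For (b), write $F=F'F''$, where $F''$ consists of the completed steps. Then $F''$ is a tensor product over cells, and its factor on $b$ depends only on $h_b$. The circuit $F'$ has at most $t_0$ blocks. Hence $F'^\dagger\sigma F'$ is supported within distance $t_0$ of $j$ and depends only on the angles there. Those angles are set by cells within distance $t_0+1$ of $j$. All gates are Clifford, so (b) follows. ∎

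From now on, let $z=O(1)$ bound the number of sites in a ball of radius $t_0+1$. Then $|\mathcal C_j|\le z$, and each cell belongs to at most $zM'$ of the sets $\mathcal C_j$.

## Appendix C: Construction of the scrambling center

In this appendix, we choose $\boldsymbol\theta^*$ so that (A.1) holds in form (ii) for every displacement in the box. Theorem 2 then follows from Lemma A.3.

### 1. Signed sums of random Pauli strings

For uniformly random strings, bounds of the following type are known up to logarithmic factors [13, 14]. We need a version for non-uniform distributions. We prove it by combining matrix multiplicative weights [24] with sample compression [25].

**Lemma C.1.** *Let $P_1,\dots,P_q$ be independent random Hermitian Pauli strings in dimension $d\ge2$. Suppose that $\mathbb E(\operatorname{Tr}\sigma P_k)^2\le\mu$ for every $k$ and every density matrix $\sigma$. Then, with probability at least $1-6q^3\mu$,*

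$$
\Big\|\sum_{k\in J}x_kP_k\Big\|\le10\sqrt{|J|\ln d}\tag{C.1}
$$

*holds simultaneously for all $J\subseteq\{1,\dots,q\}$ and all $x_k\in[-1,1]$.*

*Proof.* We may assume that $3q^3\mu\le1/2$. For an integer $1\le R\le q$, put $\tau=\sqrt{8\ln d/R}$. Let $\mathcal E_R$ be the event that some density matrix $\rho$ has $|\operatorname{Tr}\rho P_k|\ge\tau$ for all $k$ in a set $J_0$ of $2R$ indices.

Suppose that $\mathcal E_R$ occurs, and let $\epsilon_k$ be the sign of $\operatorname{Tr}\rho P_k$. Start from $A_0=0$, and put $\sigma_l=e^{A_l}/\operatorname{Tr}e^{A_l}$. If some $k\in J_0$ has $\epsilon_k\operatorname{Tr}\sigma_lP_k<\tau/2$, set $A_{l+1}=A_l+(\tau/2)\epsilon_kP_k$. Otherwise stop.

The Golden–Thompson inequality, $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ for Hermitian $A$ and $B$, gives

$$
\frac{\operatorname{Tr}e^{A_{l+1}}}{\operatorname{Tr}e^{A_l}}\le\cosh\frac\tau2+\frac\tau2\sinh\frac\tau2\le e^{\tau^2/8}\Big(1+\frac{\tau^2}4\Big)\le e^{3\tau^2/8}.
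$$

On the other hand, $\operatorname{Tr}e^{A_l}\ge e^{\operatorname{Tr}\rho A_l}\ge e^{l\tau^2/2}$. Hence $l\tau^2/8\le\ln d$, and the process stops after at most $R$ updates. The final state $\sigma$ is determined by a list of at most $R$ signed indices and the strings they label. At least $R$ indices outside the list satisfy $|\operatorname{Tr}\sigma P_k|\ge\tau/2$.

Now fix a list and $R$ indices outside it, and condition on the strings in the list. By independence and Markov's inequality, all $R$ inequalities hold with probability at most $(4\mu/\tau^2)^R\le(q\mu)^R$. There are at most $(3q)^R$ lists and $q^R$ choices of the other indices. Thus $\Pr(\mathcal E_R)\le(3q^3\mu)^R$, and the union of these events has probability at most $6q^3\mu$.

Suppose that none of them occurs. For every $\rho$, the $l$th largest of the numbers $|\operatorname{Tr}\rho P_k|$ is then at most $\sqrt{24\ln d/l}$. For $l\ge2$, this follows by taking $R=\lfloor l/2\rfloor\ge l/3$, and for $l=1$ it is trivial. Summing gives

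$$
\sum_{k\in J}|\operatorname{Tr}\rho P_k|\le2\sqrt{24|J|\ln d}\le10\sqrt{|J|\ln d}.
$$

Maximizing over $\rho$ proves (C.1). ∎

### 2. Choosing the frames

For $p$ below any fixed constant, Theorem 2 follows from Theorem 1 with $\boldsymbol\theta^*=0$ and a smaller $\gamma$. We therefore assume that $p$ is large. Set $M=\lceil4\log p\rceil$, which is at most $N$, and take the cells and $T$ from Appendix B.

Divide the circuit into $K=\lfloor p/T\rfloor$ *segments* of $T$ blocks and a *tail* of fewer than $T$ blocks. For $k=0,\dots,K$, define a frame $f^{(k)}=\bigotimes_bf_b^{(k)}$ as follows.

- Set $f^{(0)}=f^{(K)}=1$.
- If segment $k$ contains a block of $\mathcal M$, set $f^{(k-1)}=f^{(k)}=1$.
- Draw all remaining $f_b^{(k)}$ independently and uniformly from $\Gamma_b$.

Segment $k$ implements $h^{(k)}=f^{(k)}f^{(k-1)\dagger}$ by Lemma B.3, and the tail has zero angles. This defines $\boldsymbol\theta^*$.

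The first $k$ segments multiply to $f^{(k)}$ up to a phase. Since $T$ is even, $U(\boldsymbol\theta^*)=U(0)$ up to a phase. A segment or tail that contains a block of $\mathcal M$ starts from the identity frame and has zero angles, so its operators $P_{l,j}$ are the same as at the origin. Thus the first two assumptions of Lemma A.3 hold for every $n\in\mathcal M$.

Call segment $k$ *regular* if both $f^{(k-1)}$ and $f^{(k)}$ are random. Call the other segments and the tail *irregular*. There are at most $3\sqrt p+3$ irregular pieces.

For a layer $l$ in a regular segment $k$, Lemma B.3(b) gives

$$
P_{l,j}=f^{(k-1)\dagger}Qf^{(k-1)},
$$

where $Q$ is a non-identity string on $\mathcal C_j$ determined by $h^{(k)}$. Because $f^{(k)}$ is uniform on a group and independent of $f^{(k-1)}$, the increment $h^{(k)}$ is also independent of $f^{(k-1)}$.

Condition on $h^{(k)}$, and let $\mathcal X\neq\emptyset$ be the set of cells on which $Q$ acts. By Lemma B.2(b), $P_{l,j}$ is uniform, up to sign, on a set of at least $\prod_{b\in\mathcal X}4^{|b|-1}$ strings on $\mathcal X$. For any state $\sigma$, the sum of $(\operatorname{Tr}\sigma P)^2$ over all strings on $\mathcal X$ is at most $\prod_{b\in\mathcal X}2^{|b|}$. Therefore

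$$
\mathbb E(\operatorname{Tr}\sigma P_{l,j})^2\le\prod_{b\in\mathcal X}\big(4\cdot2^{-|b|}\big)\le4\cdot2^{-M}\le4p^{-4}.\tag{C.2}
$$

For each site $j$, split the strings $P_{l,j}$ of the regular segments into $4T$ *families*, according to the position of $l$ in its segment and the parity of $k$. The members of one family depend on disjoint pairs of frames, so they are independent. Each family has at most $p$ members and acts on $\mathcal C_j$, whose dimension $d$ satisfies $\ln d\le zM'$.

Let $\mathcal A_j$ be the event that (C.1) fails for some family at site $j$. Lemma C.1 and (C.2) give

$$
\Pr(\mathcal A_j)\le96\,Tp^32^{-M}\le96\,T/p.\tag{C.3}
$$

This event depends only on the frames of the cells in $\mathcal C_j$. At most $z^2M'$ of the sets $\mathcal C_{j'}$ intersect $\mathcal C_j$.

We now use the Lovász local lemma [26]. It states that if each of finitely many events has probability at most $x$ and is mutually independent of all but at most $y$ of the others, and if $e\,x(y+1)\le1$, then with positive probability none occurs. Here $e\,x(y+1)=O(\log^3p/p)\le1$ for large $p$. We fix frames for which no $\mathcal A_j$ occurs. This choice does not involve the input, the observable, or the displacement.

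### 3. Proof of Theorem 2

Let $\boldsymbol\theta$ be any point of $\mathcal B(\boldsymbol\theta^*,r)$, and consider the Hamiltonian (A.4). Insert a pause of length $\sqrt p$ after each irregular piece. The total time is

$$
L\le2p+(3\sqrt p+3)\sqrt p\le8p.
$$

We claim that, for every site $j$ and every time interval $I$ of length $\ell$,

$$
\Big\|\int_IH_j(t)\,dt\Big\|=O(rT)\min\{\ell,\sqrt\ell\}.\tag{C.4}
$$

For $\ell\le T$, this follows from $\|H_j\|\le r/2$. Suppose that $\ell>T$.

The irregular pieces are separated by pauses, so $I$ meets at most $1+\ell/\sqrt p\le1+\sqrt{8\ell}$ of them. Each contributes at most $rT$, for a total of $O(rT\sqrt\ell)$.

The layers of one family start at least $4T$ apart, so $I$ meets at most $2+\ell/(4T)\le3\ell/T$ of them. Each enters the integral with a coefficient of magnitude at most $r/2$, even if it is only partly covered. By (C.1), the $4T$ families contribute at most

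$$
4T\cdot\frac r2\cdot10\sqrt{\frac{3\ell}{T}\,zM'}=O\big(r\sqrt{\ell TM}\big)=O(rT\sqrt\ell).
$$

This proves (C.4).

Each cell belongs to at most $zM'$ of the sets $\mathcal C_j$. Hence (A.1) holds in form (ii) with $a=O(rTM)=O(r\log^3p)$, and

$$
\eta=32z^2(2+\log L)\,a\sqrt L=O(r\sqrt p\,\log^4p).
$$

Take $r=\gamma g/(\kappa\sqrt p\,\log^5p)$. For small enough $\gamma$, we have $\eta\le2$, and Lemma A.3 gives

$$
|\partial_{n,m}C(\boldsymbol\theta)-\partial_{n,m}C(0)|=O\big((\log p+\kappa)\,r\sqrt p\,\log^4p\big)\le g/2
$$

for every $n\in\mathcal M$. This proves Theorem 2. ∎

*Remark.* The local lemma serves only to make the radius independent of $N$. If $M=\lceil4\log(pN)\rceil\le N$ is used instead, the first inequality in (C.3) and a union bound show that a single random draw of the frames succeeds with probability $1-O[\log^2(pN)/(pN^3)]$. The radius is then that of Theorem 2 with $\log p$ replaced by $\log(pN)$.

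## Appendix D: Upper bound on the radius for an arbitrary center

We prove Theorem 3 by averaging over the corners of the box. This turns the HEA into a noisy circuit, to which we adapt the entropy argument of Refs. [18, 19].

**Lemma D.1.** *Consider the circuit (1) on any graph with $N'$ qubits and any input state, possibly mixed. Displace each angle independently by $\pm r$ with equal probabilities, where $r\le1$. Then the averaged output state $\bar\rho$ satisfies*

$$
\|\bar\rho-\mathbb 1/2^{N'}\|_1\le\sqrt{2N'}\,e^{-pr^2/8}.
$$

*Proof.* Put $q=1-\cos r$, and let $A$ be a random set that contains each qubit independently with probability $q$. Let $\Phi_A^X$ and $\Phi_A^Z$ completely dephase the qubits in $A$ in the $X$ and $Z$ bases. Averaging the displacements of an RX layer gives the channel $\Phi^X=\mathbb E_A\Phi_A^X$, and likewise for an RZ layer. All these Pauli channels commute. An averaged block equals $\Phi^Z\Phi^X$, preceded and followed by unitaries.

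Let $\mathsf H$ and $\mathsf D$ be the von Neumann entropy and the relative entropy in nats, and put $\mathsf I(\rho)=N'\ln2-\mathsf H(\rho)$. A complete dephasing $\Phi$ satisfies $\mathsf H(\Phi\rho)-\mathsf H(\rho)=\mathsf D(\rho\|\Phi\rho)$. Write $\rho'=\Phi^X\rho$ and $\rho''=\Phi^Z\rho'$. Concavity of the entropy, followed by data processing, gives

$$
\begin{aligned}
\mathsf H(\rho')-\mathsf H(\rho)&\ge\mathbb E_A\mathsf D(\rho\|\Phi_A^X\rho)\ge\mathbb E_A\mathsf D(\rho'\|\Phi_A^X\rho'),\\
\mathsf H(\rho'')-\mathsf H(\rho')&\ge\mathbb E_A\mathsf D(\rho'\|\Phi_A^Z\rho')\ge\mathbb E_A\mathsf D(\Phi_A^X\rho'\|\Phi_A^Z\Phi_A^X\rho').
\end{aligned}
$$

The channel $\Phi_A^Z\Phi_A^X$ replaces the qubits in $A$ by maximally mixed ones. Adding the two lines therefore yields

$$
\mathsf I(\rho)-\mathsf I(\rho'')\ge\mathbb E_A\big[|A|\ln2+\mathsf H(\rho'_{A^c})\big]-\mathsf H(\rho').
$$

The chain rule and strong subadditivity give $\mathsf H(\rho'_{A^c})\ge\sum_{j\notin A}\mathsf H(j\,|\,1,\dots,j-1)_{\rho'}$. The mean of this sum is $(1-q)\mathsf H(\rho')$. Thus

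$$
\mathsf I(\rho)-\mathsf I(\rho'')\ge q\,\mathsf I(\rho')\ge q\,\mathsf I(\rho'').
$$

Each block therefore divides $\mathsf I$ by at least $1+q$. For $r\le1$, we have $1+q\ge1+11r^2/24\ge e^{r^2/4}$, so $\mathsf I(\bar\rho)\le N'e^{-pr^2/4}$. Pinsker's inequality, $\|\bar\rho-\mathbb 1/2^{N'}\|_1\le\sqrt{2\,\mathsf I(\bar\rho)}$, completes the proof. ∎

*Proof of Theorem 3.* Write $C=\sum_Pc_PC_P$, where $C_P$ is the cost function of the string $P$. It equals the cost function of the HEA on the sites within distance $p$ of $\operatorname{supp}P$, with the reduced input state. There are at most $Sv$ such sites. By Lemma D.1, the mean of $C_P$ over the corners of any box of radius $r$ has magnitude at most $\sqrt{2Sv}\,e^{-pr^2/8}$.

The same bound holds for the mean of $\partial_{n,m}C_P$, by the parameter-shift identity

$$
\partial_{n,m}C_P(\boldsymbol\theta)=\tfrac12\big[C_P(\boldsymbol\theta+\tfrac\pi2\mathbf e_{n,m})-C_P(\boldsymbol\theta-\tfrac\pi2\mathbf e_{n,m})\big],
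$$

where $\mathbf e_{n,m}$ is a coordinate vector.

This derivative vanishes identically unless $\operatorname{supp}P$ contains a site within distance $p$ of the qubit that carries the parameter. By Eq. (2), the values $|c_P|$ of such strings add up to at most $v$. The mean of $\partial_{n,m}C$ over the corners therefore has magnitude at most $\sqrt{2S}\,v^{3/2}e^{-pr^2/8}$. Since the box is connected and $\partial_{n,m}C$ is continuous, this mean is attained at some point of the box. ∎
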